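# How Often Must a Spare Server Wake Up? A log\* Law for Server Provision with Unknown I.I.D. Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a data center with $N$ servers and one finite queue, where a server fixes the length of each sleep in advance and cannot be woken early. Traffic is i.i.d. on a finite set with an unknown law. The server parameters are known and setup times are bounded. We give one centralized algorithm that, for every law, has expected regret $O(\log^*T)$ over $T$ slots against the best policy that knows the law. It wakes each spare server (one that is unneeded even at a slightly lower running cost) at most $\log^*T+O(1)$ times in expectation. Conversely, suppose a spare server is needed under some other law. Then every policy with regret $O(T^{1-\epsilon})$ under each law wakes it at least $\log^*T-O(1)$ times in expectation and has regret $\Omega(\log^*T)$. These constants depend on the law. A variant of the algorithm has regret $O(\sqrt T)$ uniformly and keeps the $\log^*T$ guarantee on an open dense set of laws.

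## I. Introduction

### A. Overview

In the data center model of Wei and Neely [1], time is slotted, a front end admits or rejects random arrivals, and each server moves through three states:

- **Active:** it serves requests and pays a running cost.
- **Idle:** it sleeps in a mode, and for a duration, that it chose when it stopped serving.
- **Setup:** it pays to restart, for a random time, before it can serve again.

Sleep is thus a commitment. The algorithm of [1] needs no traffic statistics, but the model limits every sleep to $I_{\max}$ slots. A server that is never needed therefore restarts periodically forever. The benchmark in [1] obeys the same limit, so this waste does not appear in the optimality gap.

Suppose the limit is removed. A controller that knows the traffic law can retire unneeded servers for good. A controller that is learning the law cannot safely do so, because the traffic it has seen may be a quiet spell under a heavier law. How often must a spare server wake up, and what does ignorance of the law cost?

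Under the conditions stated in the abstract, both answers grow like $\log^*T$, the number of times $\log_2$ must be applied to $T$ to reach a value at most 1.

There are two obstacles. First, without a limit on sleep the control problem has infinitely many states and actions, and it is not evident that any finitely described policy is optimal. Second, the learner must commit servers for periods exponentially longer than its sample. Even a tiny loss per slot would exceed $\log^*T$, so it has to identify an exactly optimal policy from an inexact estimate.

### B. Related works

The work [1] obtains a cost gap $O(1/V)$ with backlog $O(V)$ for a trade-off parameter $V$. Its sequel [2] reaches accuracy $O(\epsilon)$ in $O(1/\epsilon^2)$ slots for general coupled renewal systems. Both need uniformly bounded moments of the frame lengths. In the server farms of [3], [4], a sleeping server can be started on demand. The work [5] optimizes the sleep periods of one wireless terminal waiting for an arrival.

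For finite Markov decision processes (MDPs) of finite diameter, [6] gives square-root worst-case regret, up to logarithms, and logarithmic instance-dependent regret. For episodic MDPs driven by an i.i.d. input, [7] gives nearly matching square-root minimax bounds. Neither covers commitments of unbounded length.

The closest antecedent is the pricing study of Cheung, Simchi-Levi and Wang [8]. When demand lies in a known finite set, they show that $m$ price changes give regret of the order of the $m$-fold logarithm of $T$, with $\log^*T$ as the limiting case. Exponentially growing phases, and the change-of-measure reasoning that limits their growth, are taken from that work. Our problem adds a queue, irrevocable timers and a continuum of laws.

Choosing the first plausible set from a countable list of closed sets is an idea from hypothesis testing, due to Cover [9] and Dembo and Peres [10]. Controlling the real system through a simulated one adapts the virtualization of [1].

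### C. Contributions

For the model of Section II, we show that every law has an optimal policy that retires some servers and runs the rest with bounded timers (Lemma 3). This yields an algorithm with regret $O(\log^*T)$ at every law (Theorem 1). We prove that its number of wake-ups is optimal up to an additive constant, for each spare server that some other law needs, among policies with polynomially sublinear regret (Theorem 2).

Theorem 3 gives the variant with a uniform guarantee. For identical servers with expensive setups, Theorem 4 bounds the coefficient of $\log^*T$ on both sides.

The algorithms establish what is statistically possible. They are centralized and computationally expensive, and their additive constants can be very large.

## II. Problem formulation

We use the single-queue system of [1, Section V], with a fixed buffer size $B$, bounded setup times and no limit on sleep. Write $\mathcal N=\{1,\dots,N\}$.

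### A. Front-end admission

In slot $t\in\{0,1,\dots\}$ the front end sees $\omega(t)=(\lambda(t),c(t))$, the number of new requests and the cost of rejecting one. These pairs are i.i.d. with unknown law $\theta$ on a finite set $\Omega=\Lambda\times\mathcal C$ of nonnegative values. The front end admits an integer number
$$0\le a(t)\le\min\{\lambda(t),R_{\max},B-Q(t)\}$$
and pays $c(t)(\lambda(t)-a(t))$. The queue evolves as
$$Q(t+1)=\Big(Q(t)+a(t)-\sum_n\mu_n(t)H_n(t)\Big)^+ .$$
Here $H_n(t)$ indicates that server $n$ is active. The service amounts $\mu_n(t)\in\{0,\dots,\mu_{\max}\}$ are i.i.d. over slots with mean $\mu_n$, and are seen at the end of an active slot.

### B. Server model

A server at the start of a frame is called *ready*. Before $\omega(t)$ is revealed, it takes one of two actions.

- It stays active for one slot at cost $e_n$, and is then ready again.
- It selects a mode $\alpha$ from a finite set $\mathcal L_n$ and a timer $I\in\{1,2,\dots,\infty\}$. It spends $I$ idle slots at cost $g_n(\alpha)$ each. The timer then *expires*, and a setup follows at cost $W_n(\alpha)$ per slot. The setup length lies in $\{1,\dots,\tau_{\max}\}$ and has a law depending on $(n,\alpha)$, with mean $m_n(\alpha)$. The frame closes with one active slot, called a *wake-up*.

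Traffic, service amounts and setup lengths are independent. Per-slot server costs lie in $[0,p_{\max}]$. Everything except $\theta$ is known.

The state consists of $Q(t)$ and the status of each server, including its mode and its remaining idle time or elapsed setup time. Initially the queue is empty and all servers are ready.

Fix a mode $\alpha_n$ of least idle cost. To *retire* server $n$ is to put it in this mode forever. The expected cost of one setup and wake-up from that mode is
$$w_n=W_n(\alpha_n)m_n(\alpha_n)+e_n .$$
Let $U_n(T)$ be the number of wake-ups of server $n$ before slot $T$.

### C. Performance objective

A policy may use the whole history and private randomization. For $A\subseteq\mathcal N$, *system $A$* is the system in which the servers outside $A$ are retired at time 0. Let $\mathrm{OPT}^A_T(\theta)$ be its least expected total cost over $T$ slots, and put
$$J^A(\theta)=\lim_{T\to\infty}\mathrm{OPT}^A_T(\theta)/T .$$
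The limit exists by Lemma 2. We omit $A$ when $A=\mathcal N$. The regret of a policy $\pi$ is
$$\mathrm{Reg}^\pi_T(\theta)=\mathbb E^\pi_\theta[\text{cost of slots }0,\dots,T-1]-\mathrm{OPT}_T(\theta).$$

Cutting timers so that they expire by slot $T$ does not affect the first $T$ slots. Hence $\mathrm{OPT}^A_T$ is the value of a finite dynamic program, and is a minimum of finitely many polynomials in $\theta$.

**Definition 1.** Server $n$ is *essential* at $\theta$ if $J^{\mathcal N\setminus\{n\}}(\theta)>J(\theta)$. It is *spare with margin* $\eta\in(0,e_n]$ if it is inessential when $e_n$ is lowered to $e_n-\eta$. A server that is neither essential nor spare is *critical*.

The value $J$ is nondecreasing in $e_n$ and is at most $J^{\mathcal N\setminus\{n\}}$, which does not depend on $e_n$. Thus a spare server is inessential. Moreover, with everything else fixed, at most one value of $e_n$ makes server $n$ critical.

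**Remark 1.** The lower bounds require a server to be essential at some law. This holds for every server if $\min\{\lambda_{\max},R_{\max},B\}\ge N\mu_{\max}$ and $c_{\max}\mu_n>e_n$ for all $n$. Indeed, take the constant traffic $(\lambda_{\max},c_{\max})$. Relative to the cost of rejecting everything, server $n$ can save at most $c_{\max}\mu_n-e_n>0$ per slot on average. Keeping all servers active attains all these savings at once.

## III. An online control algorithm

### A. Intuition on the algorithm design

After $t$ slots, the empirical law is within $t^{-1/4}$ of $\theta$ except with probability $e^{-\Omega(\sqrt t)}$. A decision that is correct on this event can be kept for about $2^{t^{1/4}}$ slots at negligible expected risk. Repeating this step reaches $T$ after about $\log^*T$ reviews.

The best policy for the empirical law is not a suitable decision, since it may change at every review. The algorithm instead fixes a list of finite-state policies and uses the first one that the data have not ruled out.

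### B. Tracking a shadow system

A *shadow* is a simulated data center that receives the real traffic. Its variables carry primes. Suppose no shadow server outside a set $A$ is active. A real server in $A$ is *matched* if it has the same status as its shadow copy. The real system *tracks* the shadow as follows.

1. A matched server copies the shadow's decisions, and the shadow uses its real setup lengths and service amounts. It therefore stays matched.
2. An unmatched server, once ready, stays active until its copy is ready or has idle slots left. In the second case it sleeps in the copy's mode for those slots. It is matched from then on. Until then, the copy uses simulated randomness.
3. The front end admits $a(t)=\min\{a'(t),B-Q(t)\}$.

**Lemma 1.** *There is a constant $C_0$, independent of $\theta$, with the following property. Suppose each real server in $A$ has at most $D$ idle slots left when tracking starts. On every sample path and over any number of slots, the rejection cost plus the cost of the servers in $A$ exceeds its shadow value by at most $C_0(1+D)$, whatever the other real servers do. If all servers in $A$ start matched, the bound is $c_{\max}(Q-Q')^+$, evaluated at the start.*

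The proof is in Appendix A.

### C. Selecting a template

A *template* is a set $A$ together with a deterministic stationary policy for system $A$ that uses bounded timers for the servers in $A$. Each template has a finite description. We can therefore fix a list $\pi_1,\pi_2,\dots$ in which every template occurs infinitely often and $\pi_i$ uses timers of length at most $i$. Write $A_i$ for the server set of $\pi_i$.

Let $\hat\theta_j$ be the empirical law of the first $2^j$ slots, and define
$$\varphi(j)=j+\lceil 2^{j/4}\rceil,\qquad K_j=\{\theta':\|\theta'-\hat\theta_j\|_1\le 2^{-j/4}\},$$
$$F_{i,j}=\{\theta':\mathrm{Reg}^{\pi_i}_t(\theta')\le i\text{ for all }t\le 2^{\varphi(j)}\},$$
where $\theta'$ ranges over laws on $\Omega$. The sets $F_{i,j}$ are closed, decrease in $j$, and are described by finitely many polynomial inequalities.

**Algorithm 1.** In slots 0 and 1, keep all servers active and reject all requests. The first *checkpoint* is slot 2. At a checkpoint $2^j$:

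- Select the least $i\le j$ such that $F_{i,j}$ meets $K_j$, or $i=1$ if there is none. Set the next checkpoint to $2^{\varphi(j)}$.
- If $i$ was also used at the preceding checkpoint, keep the current shadow. Otherwise start a new shadow from the initial state under $\pi_i$.
- Until the next checkpoint, track the shadow with the servers in $A_i$. Whenever a server $n\notin A_i$ is ready, let it sleep in mode $\alpha_n$ until the next checkpoint.

The checkpoints are $2,\ 8,\ 32,\ 256,\ 2^{12},\ 2^{20},\ 2^{52},\ 2^{8244},\dots$. The interval between two consecutive checkpoints is an *epoch*, and the lifetime of one shadow is a *run*.

## IV. Performance analysis

### A. The benchmark with known statistics

**Lemma 2.** *Put $C=2C_0$. For every $A$, the limit $J^A$ exists and is continuous in $\theta$. For every $L\ge0$:*

*(a) $|\mathrm{OPT}^A_L-LJ^A|\le C_0$.*

*(b) From any state in which every server outside $A$ has at least $L$ idle slots left, every policy has expected cost at least $LJ^A-C$ over the next $L$ slots.*

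*(c) From any state of system $A$ in which no server of $A$ has idle slots left, some policy has expected cost at most $LJ^A+C$ over the next $L$ slots.*

*Proof.* Take a state and a policy as in (b). System $A$, started from its initial state, can track them with $D=0$, and its retired servers pay the least possible idle cost. By Lemma 1, the given policy costs at least $\mathrm{OPT}^A_L-C_0$. From a state as in (c), tracking an optimally controlled new shadow costs at most $\mathrm{OPT}^A_L+C_0$.

Apply these two facts after $S$ slots, cutting timers at $S$ for the second one. This gives
$$|\mathrm{OPT}^A_{S+L}-\mathrm{OPT}^A_S-\mathrm{OPT}^A_L|\le C_0 .$$
By Fekete's lemma, the limit exists and
$$J^A=\inf_{L\ge1}\frac{\mathrm{OPT}^A_L+C_0}{L}=\sup_{L\ge1}\frac{\mathrm{OPT}^A_L-C_0}{L}.$$
This proves (a), and (b) and (c) follow. By (a), $J^A$ is a uniform limit of continuous functions. ∎

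The *excess* of a time interval is its cost minus $J$ times its length. By (b) with $A=\mathcal N$, the expected excess of an interval of fixed length is at least $-C$, given any history. Two consequences will be used.

First, if $\mathrm{Reg}^\pi_L(\theta)\le i$ and $\sigma\le L$ is a stopping time, then
$$\mathbb E^\pi_\theta[\text{excess of }[0,\sigma)]\le i+2C. \tag{1}$$
Indeed, the expected excess is at most $i+C$ on $[0,L)$ and at least $-C$ on $[\sigma,L)$.

Second, if server $n$ is spare with margin $\eta$, then every policy satisfies
$$\mathrm{Reg}^\pi_T(\theta)\ge\eta\,\mathbb E^\pi_\theta\sum_{t<T}H_n(t)-2C. \tag{2}$$
To see this, apply Lemma 2 to the model with $e_n$ lowered by $\eta$, whose optimal average cost is still $J$.

### B. Optimal finite-state policy

**Lemma 3.** *For every law $\theta$, some template $\pi$ has $\sup_t\mathrm{Reg}^\pi_t(\theta)<\infty$.*

The proof takes a minimal set of servers that achieves $J$. Within this set, an optimal policy never lets a server sleep far beyond the latest pending expiry. Since there are at most $N$ pending timers, all timers are bounded. Details are in Appendix B.

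### C. Upper bound on regret and wake-ups

**Theorem 1.** *For every law $\theta$ there is a set $A$, containing every essential server and no spare server, such that Algorithm 1 satisfies*
$$\mathrm{Reg}_T(\theta)\le\Big(\sum_{n\notin A}w_n\Big)\log^*T+O(1)$$
*and*
$$\mathbb E_\theta U_n(T)\le\log^*T+O(1)\qquad(n\notin A).$$
*The $O(1)$ terms depend on $\theta$ and the model, but not on $T$.*

*Proof.* Templates repeat in the list, so by Lemma 3 there is a least index $i^*$ with $\mathrm{Reg}^{\pi_{i^*}}_t(\theta)\le i^*$ for all $t$. Put $A=A_{i^*}$. Then $J^A=J$, so $A$ contains every essential server. Under $\pi_{i^*}$, each server of $A$ is active at least once in every $i^*+\tau_{\max}+1$ slots. By (2), none of them is spare.

*Step 1: the selection settles.* Call an integer $j$ *bad* if $\theta\notin K_j$. Hoeffding's inequality and a union bound over subsets of $\Omega$ give $\Pr(j\text{ bad})\le 2^{|\Omega|}\exp(-2^{j/2-1})$. Therefore
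$$\sum_j4^{\varphi(j)}\Pr(j\text{ bad})\le C_1, \tag{3}$$
where $C_1$ does not depend on $\theta$.

For each $i<i^*$, the law $\theta$ lies outside some $F_{i,j}$. These sets are closed and decreasing in $j$, so their distance from $\theta$ is bounded away from zero for all large $j$. If $j$ is not bad, then $K_j$ lies within $2\cdot2^{-j/4}$ of $\theta$ and meets $F_{i^*,j}$ at $\theta$. Hence there is $j_0\ge i^*$ such that $i^*$ is selected at every checkpoint $2^j$ with $j>j_0$ not bad.

Let $\Gamma$ be the maximum of $j_0$ and all bad integers, and let $Z=2^{\varphi(\Gamma)}$. By (3), $\mathbb EZ^2<\infty$. The first checkpoint $2^j$ with $j>\Gamma$ occurs by slot $Z$. From then on the algorithm stays in a single run of $\pi_{i^*}$.

*Step 2: counting checkpoints.* For $j\ge24$ we have $\varphi(j)/8\ge2^{j/8}$. Thus at most $\Gamma+\log^*T+O(1)$ checkpoints precede $T$. A server outside $A$ wakes at most $Z$ times before slot $Z$. Afterwards it wakes at most once per checkpoint, plus once for a frame begun before the last run. This proves the second claim.

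*Step 3: cost.* At a checkpoint $2^j$, every server has at most $j$ idle slots left. Indeed, timers copied from templates have length at most $j$, and all other timers have expired.

Consider a run of $\pi_i$ that starts at $2^j$, truncated at $T$. The servers outside $A_i$ become ready within $j+\tau_{\max}+1$ slots. After that they pay the same as their retired shadow copies, except for setups and wake-ups triggered at checkpoints inside the run. Call these *polls*. Lemma 1 gives
$$\text{real cost of the run}\le\text{shadow cost}+O(1+j)+\text{cost of polls}. \tag{4}$$

There are at most $Z$ runs, and each starts by slot $Z$. The middle terms of (4) therefore total $O(Z^2)$. Runs with an index other than $i^*$ end by slot $Z$ and cost $O(Z)$ altogether.

In a run with index $i^*$, the expected shadow excess, given the history at its start, is at most $i^*+2C$. This is (1), applied with the shadow continued in simulation after the run ends. The total over these runs is at most $(i^*+2C)\mathbb EZ$.

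Finally, in these runs the polls of one checkpoint have conditional expected cost at most $\sum_{n\notin A}w_n$. Step 2 and Lemma 2(a) complete the proof. ∎

### D. Matching lower bound

Suppose server $n$ is essential at some law. By continuity, it is essential at a law $\theta^\circ$ of full support. Fix the true law $\theta$, a number $\epsilon\in(0,1]$, and a policy that satisfies, for some $r\ge1$,
$$\max\{\mathrm{Reg}_t(\theta),\mathrm{Reg}_t(\theta^\circ)\}\le r\,t^{1-\epsilon}\qquad(1\le t\le T). \tag{5}$$
Constants in this subsection may depend on $\theta,\theta^\circ,\epsilon$ and the model. They do not depend on the policy, $r$ or $T$.

For a large integer constant $u_*\ge3$, define
$$u_1=\max\{u_*,\lceil r^{2/\epsilon}\rceil\},\qquad u_{k+1}=2^{u_k^2}.$$
Let $m$ be the number of $k\ge1$ with $u_{k+1}\le T$. Since $u_{k+1}^3\le2^{u_k^3}$ and $T<u_{m+2}$, we have $\log^*T\le m+1+\log^*(u_1^3)$. Hence
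$$m\ge\log^*T-\log^*r-O(1). \tag{6}$$

**Lemma 4.** *If $u_*$ is large enough, then for every $k\le m$,*
$$\Pr{}_\theta\big(\text{server }n\text{ is inactive throughout }[2u_k,u_{k+1})\big)\le2^{-k}.$$

*Proof.* Write $s=2u_k$, $s'=u_{k+1}$ and $L=s'-s-1-\tau_{\max}$. For large $u_*$ we have $L\ge s'/2$. Let $E$ be the event that server $n$ has at least $L$ idle slots left at the start of slot $s+1$. Setups last at most $\tau_{\max}$ slots, so inactivity throughout $[s,s')$ implies $E$.

Put $\gamma=J^{\mathcal N\setminus\{n\}}(\theta^\circ)-J(\theta^\circ)>0$. Split $[0,s')$ into its first $s+1$ slots, the next $L$ slots and the rest. Apply Lemma 2(b) under $\theta^\circ$ to each part, using $A=\mathcal N\setminus\{n\}$ for the middle part on the event $E$. With Lemma 2(a), this gives
$$\gamma L\Pr{}_{\theta^\circ}(E)\le\mathrm{Reg}_{s'}(\theta^\circ)+4C\le(r+4C)(s')^{1-\epsilon}.$$

The event $E$ is determined by $\omega(0),\dots,\omega(s)$ and by randomness whose law does not depend on the traffic law. So $\Pr_\theta(E)\le\rho^{-(s+1)}\Pr_{\theta^\circ}(E)$, where $\rho=\min_\omega\theta^\circ(\omega)$. As $r\le u_k$,
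$$\Pr{}_\theta(E)\le\frac{2(u_k+4C)}{\gamma}\,\rho^{-(2u_k+1)}\,2^{-\epsilon u_k^2}.$$
For large $u_*$ this is at most $2^{-u_k}\le2^{-k}$. ∎

**Theorem 2.** *Let server $n$ be spare at $\theta$ with margin $\eta$, and essential at a full-support law $\theta^\circ$. Every policy obeying (5) satisfies*
$$\mathbb E_\theta U_n(T)\ge\log^*T-\log^*r-O(1)$$
*and*
$$\mathrm{Reg}_T(\theta)\ge\eta(\log^*T-\log^*r)-O(1).$$

*Proof.* Let $k\le m$. By (2), (5) and $r\le u_k^{\epsilon/2}$, the probability that server $n$ is active throughout $[u_k,2u_k)$ is at most
$$\frac{r(2u_k)^{1-\epsilon}+2C}{\eta u_k}\le\frac{2+2C}{\eta}\,u_k^{-\epsilon/2}. \tag{7}$$
Outside this event and the event of Lemma 4, the server is inactive in some slot of $[u_k,2u_k)$ and active in a later slot before $u_{k+1}$. It therefore has a wake-up in $[u_k,u_{k+1})$.

Since $u_k\ge2^k$, the exceptional probabilities have a bounded sum. Thus $\mathbb E_\theta U_n(T)\ge m-O(1)$, and (6) gives the first claim. Every wake-up is an active slot, so (2) gives the second. ∎

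By Theorem 1, Algorithm 1 itself obeys (5) with $\epsilon=1/2$ and $r$ independent of $T$. The two theorems therefore combine as follows.

**Corollary 1.** *Suppose every server is essential at some law and none is critical at $\theta$. If all servers are essential at $\theta$, Algorithm 1 has bounded regret. Otherwise its regret is $\Theta(\log^*T)$, and each spare server has $|\mathbb E_\theta U_n(T)-\log^*T|=O(1)$. No policy with regret $O(T^{1-\epsilon})$ at every law improves this order of regret, or lowers this number of wake-ups by more than a constant.*

**Remark 2 (known horizon).** Lemma 2 gives $\mathrm{Reg}_t\le\mathrm{Reg}_T+3C$ for $t\le T$. Let $R$ be the larger of a policy's two regrets at time $T$ under $\theta$ and $\theta^\circ$. Then (5) holds with $\epsilon=1$ and $r=R+3C+1$. In the setting of Theorem 2, it follows that $R\ge(\eta-o(1))\log^*T$, even for a policy designed for this $T$ and these two laws.

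**Remark 3 (other sleep rules).** With a fixed limit $I_{\max}$ and a spare server, (2) forces regret at least $\eta T/(I_{\max}+\tau_{\max}+1)-O(1)$. If sleep could instead be interrupted, Algorithm 1 could leave unused servers asleep until a run needs them. The polls in (4) would vanish, and regret against the same benchmark would be bounded above at every law.

**Remark 4 (probability 1 criteria).** For any increasing $\varphi$ with $\varphi(j)>j$, the variable $\Gamma$ is still finite almost surely, so the algorithm settles on $\pi_{i^*}$. Each recurrent class that its shadow can reach has average cost at least $J$ by Lemma 2(b). Their mixture has average cost $J$, so each has exactly $J$. By (4), the limiting time average cost is then at most $J$ with probability 1, however sparse the checkpoints are. The criterion used in [1] thus cannot detect the $\log^*T$ law.

## V. Worst-case improvement via certification

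The constants of Theorem 1 are not uniform in $\theta$, because a plausible template may be slightly wrong for a long epoch. The following change guards against this.

**Algorithm 2.** At checkpoint $2^j$, compute $i$ as in Algorithm 1.

- If $K_j\subseteq F_{i,j}$, proceed as in Algorithm 1.
- Otherwise set the next checkpoint to $2^{j+1}$ and start a *plug-in run* lasting one epoch. Its shadow follows an optimal $2^j$-slot policy for $\hat\theta_j$, with timers cut at the end of the epoch. All servers track it.

**Theorem 3.** *Algorithm 2 satisfies $\sup_\theta\mathrm{Reg}_T(\theta)=O(\sqrt T)$. It also satisfies both bounds of Theorem 1 at every law in a relatively open dense subset of the probability simplex.*

The proof is in Appendix C.

## VI. Example: homogeneous servers

Identical servers can be critical, since lowering one running cost makes that server the preferred one. They therefore need a separate argument.

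Suppose the servers are identical, with running cost $e$, one sleep mode, zero idle cost and mean setup energy $\kappa$. Let $\psi_k(\theta)$ be the optimal average cost when exactly $k$ servers are permanently active and the others are retired.

**Theorem 4.** *Suppose the servers are essential at a full-support law $\theta^\circ$, that $\kappa>2c_{\max}B$, and that $\psi_k(\theta)$ has a unique minimizer $k^*<N$. Then Algorithm 1 has*
$$\mathrm{Reg}_T(\theta)\le(N-k^*)(\kappa+e)\log^*T+O(1),$$
*while every policy obeying (5) has*
$$\mathrm{Reg}_T(\theta)\ge(N-k^*)(\kappa-2c_{\max}B)(\log^*T-\log^*r)-O(1).$$

The proof is in Appendix D. The ratio of the two coefficients tends to 1 as $\kappa\to\infty$ with $e$, $c_{\max}$ and $B$ fixed.

## VII. Conclusions

With committed sleep and unknown i.i.d. traffic, regret $O(\log^*T)$ is attainable at every law. A spare server that another law would need must wake $\log^*T$ times in expectation, up to an additive constant, under any policy with polynomially sublinear regret. We have not determined the exact regret coefficient for general servers. Unbounded setup times, unknown server parameters and an efficient distributed implementation also remain open.

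## Appendix A: Proof of Lemma 1

A real server in $A$ is ready within $D+\tau_{\max}+1$ slots. Within $\tau_{\max}+1$ further slots, its copy is ready or has idle slots left. So the number of unmatched server-slots is at most $M=N(D+2\tau_{\max}+2)$, and the extra server cost is at most $p_{\max}M$.

Put $Y(t)=(Q(t)-Q'(t))^+$, and let $x(t)=a'(t)-a(t)\ge0$ be the number of extra rejections. If $x(t)>0$, then $Q(t)+a(t)=B\ge Q'(t)+a'(t)$. Hence in all cases
$$\big(Q(t)+a(t)-Q'(t)-a'(t)\big)^+=Y(t)-x(t).$$
Let $S(t)$ and $S'(t)$ be the total offered service in the two systems. The queue update gives
$$Y(t+1)\le Y(t)-x(t)+(S'(t)-S(t))^+ .$$
Only unmatched servers contribute to the last term. Summing from the start of tracking, taken as time 0, yields $\sum_tx(t)\le Y(0)+\mu_{\max}M$. Thus
$$C_0=c_{\max}B+N(2\tau_{\max}+2)(p_{\max}+c_{\max}\mu_{\max})$$
suffices. If all servers in $A$ start matched, the same calculation applies with $M=0$. ∎

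## Appendix B: Proof of Lemma 3

Choose $A$ minimal under inclusion with $J^A=J$. If $A$ is empty, there are no timers to bound. Otherwise put
$$\gamma=\min_{n\in A}\big(J^{A\setminus\{n\}}-J\big)>0,\qquad G=\lceil3C/\gamma\rceil .$$
Fix $T$. By backward induction, take a deterministic policy for system $A$ whose timers expire by $T$ and which is optimal from every state at every slot.

*One decision.* Consider slot $t<T$. Let $M$ be the maximum of $t+1$ and the expiry times already pending in $A$. Suppose the policy now gives a server $n\in A$ a timer that expires at $u>M$.

Compare it with the policy that acts identically before slot $M$, but cuts every new timer to expire by $M$. The two policies have the same cost before $M$. By Lemma 2(c), the second can finish at expected cost at most $(T-M)J+C$.

For the original policy, apply Lemma 2(b) with $A\setminus\{n\}$ on $[M,u)$, and with $\mathcal N$ on $[u,T)$. Its expected cost from slot $M$ onward is at least
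$$(T-M)J+\gamma(u-M)-2C .$$
Optimality forces $u\le M+G$.

*All decisions.* Let $X_t$ consist of $t$ and the expiry times greater than $t$ that are pending in $A$ after the decisions of slot $t$. We claim that consecutive points of $X_t$ differ by at most $G+1$.

The claim holds for the set $\{0\}$ before the first decision. Advancing the clock replaces the least point $t$ by $t+1$, which widens no gap. By the preceding step, every new point lies above the least point and at most $G+1$ beyond the old maximum. Inserting such points preserves the claim.

Since $|X_t|\le N+1$, every timer has length at most $I=N(G+1)$. This bound does not depend on $T$.

*Stationarity.* System $A$ with timers at most $I$ is therefore a finite MDP whose optimal $T$-slot cost is $\mathrm{OPT}^A_T$ for every $T$. We use two standard facts about finite MDPs [11, Chapters 8 and 9]:

- Some deterministic stationary policy has average cost equal to the limit of the optimal $T$-slot cost divided by $T$.
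- The expected $T$-slot cost of a stationary policy differs from $T$ times its average cost by a bounded amount.

They give a template with expected cost $TJ+O(1)$. By Lemma 2(a), its regret is bounded. ∎

## Appendix C: Proof of Theorem 3

*The open dense set.* Let $F_i=\bigcap_jF_{i,j}$. These closed sets cover the simplex by Lemma 3. Define the open set
$$\mathcal G=\bigcup_i\big(\operatorname{int}F_i\setminus(F_1\cup\dots\cup F_{i-1})\big).$$
Let $O$ be a nonempty open set. By Baire's theorem, there is a least $i$ such that $\operatorname{int}F_i$ meets $O$. The sets $F_1,\dots,F_{i-1}$ are nowhere dense in $O\cap\operatorname{int}F_i$, so they do not cover it. Hence $\mathcal G$ is dense.

If $\theta\in\mathcal G$, then $\theta\in\operatorname{int}F_{i^*}$. Thus $K_j\subseteq F_{i^*,j}$ for every large $j$ that is not bad. After enlarging $j_0$, the proof of Theorem 1 applies unchanged, with plug-in runs counted among the runs that end by slot $Z$.

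*The uniform bound.* At most $\log_2T$ checkpoints precede $T$. The last two terms of (4) therefore total $O(\log^2T)$, uniformly in $\theta$. It remains to bound the shadow excess.

Consider a run of $\pi_i$ starting at $2^j$, so that $i\le j$. Put
$$t_i=\sup\{t:\mathrm{Reg}^{\pi_i}_u(\theta)\le i\text{ for all }u\le t\}.$$
The epochs of this run that end by slot $t_i$ form an initial segment, whose end is a stopping time. By (1), this segment, truncated at $T$, has expected excess at most $j+2C$. Any later epoch of the run starts at some $2^\ell$ with $\theta\notin F_{i,\ell}\supseteq K_\ell$, so $\ell$ is bad. By (3), all such epochs together have expected length at most $C_1$. Template runs thus contribute $O(\log^2T)$.

For plug-in runs we use a simulation argument in the style of [12]. Put $b=c_{\max}\lambda_{\max}$. Fix a state and the servers' decisions in a slot. As a function of the current $\omega$, the optimal cost-to-go varies by at most $b$. This is because all arrivals can be rejected at cost at most $b$, and a shorter queue is never worse by Lemma 1.

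Let $L=2^j$ and $\delta=\|\hat\theta_j-\theta\|_1$. Changing the law of the current $\omega$ from $\hat\theta_j$ to $\theta$ changes the expectation of such a function by at most $b\delta/2$. By backward induction, the plug-in policy costs at most $\mathrm{OPT}_L(\hat\theta_j)+Lb\delta/2$ under $\theta$. Exchanging the two laws gives $\mathrm{OPT}_L(\hat\theta_j)\le\mathrm{OPT}_L(\theta)+Lb\delta/2$.

By (1), the conditional expected excess of the run, even if truncated at $T$, is at most $Lb\delta+2C$. Finally, $\mathbb E\delta\le\sqrt{|\Omega|/2^j}$. Summing over all $j\le\log_2T$ gives $O(\sqrt T)$. ∎

## Appendix D: Proof of Theorem 4

Let $v_{k,\beta}(q)$ be the optimal $\beta$-discounted cost with $k$ permanently active servers and initial queue $q$. Lemma 1 bounds every partial sum of cost differences, so
$$0\le v_{k,\beta}(q)-v_{k,\beta}(0)\le c_{\max}B .$$
Let $\beta\uparrow1$ along a subsequence in the discounted optimality equation. Since $(1-\beta)v_{k,\beta}(0)\to\psi_k$ for a finite MDP [11], we obtain functions $h_k$ with values in $[0,c_{\max}B]$ such that
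$$\psi_k+h_k(q)\le\mathbb E\big[ke+\text{rejection cost}+h_k(\text{next queue})\big] \tag{8}$$
under every admission rule.

Now take any policy. Let $k(t)$ be its number of active servers in slot $t$, and let $U(T)=\sum_nU_n(T)$. The number $k(t)$ is fixed before $\omega(t)$ is seen, so (8) applies in each slot with $k=k(t)$.

Before $T$ there are $U(T)$ switches from inactive to active, and at most $N+U(T)$ in the other direction. So $[0,T)$ splits into at most $1+N+2U(T)$ intervals on which $k(t)$ is constant. On each of them, the $h$ terms telescope to at most $c_{\max}B$.

Each setup begun before $T$ has conditional mean energy $\kappa$, and at most $Np_{\max}\tau_{\max}$ of this energy is spent from slot $T$ onward. Also $J\le\psi_{k^*}$. With $\Delta=\min_{k\ne k^*}(\psi_k-\psi_{k^*})>0$, summing (8) and using Lemma 2(a) yields
$$\mathrm{Reg}_T(\theta)\ge\Delta\,\mathbb E\#\{t<T:k(t)\ne k^*\}+(\kappa-2c_{\max}B)\,\mathbb EU(T)-O(1). \tag{9}$$

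By (9), a template with fewer than $k^*$ servers has linear regret. Hence the set $A$ in the proof of Theorem 1 has $|A|\ge k^*$. As $w_n=\kappa+e$, the upper bound follows.

For the lower bound, consider the windows of Section IV-D, indexed by $\ell\le m$. As in (7), inequalities (9) and (5) show that $k(t)\ne k^*$ throughout $[u_\ell,2u_\ell)$ with probability $O(u_\ell^{-\epsilon/2})$. By Lemma 4, every server is active somewhere in $[2u_\ell,u_{\ell+1})$ except with probability at most $N2^{-\ell}$.

Outside these exceptional events, $N-k^*$ servers are inactive in one slot of $[u_\ell,2u_\ell)$, and all of them wake before $u_{\ell+1}$. Therefore $\mathbb EU(T)\ge(N-k^*)m-O(1)$. Substituting this and (6) into (9) proves the lower bound. ∎
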